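# A Critical Dimension for GP-UCB and the Exact Value of Credit Weighting in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Several Bayesian optimization methods multiply the upper confidence bound (UCB) by a weight that favors promising regions. Existing theory bounds the harm such weights can do. It does not say whether they can find the optimum faster than a well-tuned UCB. We answer this question for noisy optimization on $[0,1]^d$ under a Matérn prior of smoothness $\nu>2$. Suppose that the cumulative regret may be $T^a$, that the weights may vary by a factor $T^\omega$, and that they keep the plain optimistic point at essentially full weight. Up to logarithms, the best attainable simple regret is $T^{-\alpha}$, where
$$\alpha=\min\Big\{1-\frac1\nu,\;\; a,\;\; \frac12+\omega+\frac{a\nu}{2\nu+d}\Big\}.$$
It follows that GP-UCB can be tuned to the optimal simple regret rate if and only if $d\le 4\nu/(\nu-2)$, which is $d\le20$ for Matérn-5/2. Above this dimension, every exploration schedule bounded away from zero is polynomially suboptimal, including adaptive and randomized schedules. A two-level credit weight computed from the posterior attains the optimal rate in every dimension.

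## 1 Introduction

Bayesian optimization (BO) maximizes an expensive function by fitting a Gaussian process (GP) and maximizing an acquisition function. The classical acquisition functions trade the posterior mean $\mu_t$ against the posterior standard deviation $\sigma_t$. GP-UCB does so through a coefficient $\beta_t$ (Srinivas et al., 2010). Expected improvement and probability of improvement do the same with an implicit, data-dependent coefficient.

Wei et al. (2025) argue that this trade-off is inadequate when the goal is to locate the optimum. Their Counterfactual Credit Guided Bayesian Optimization (CCGBO) adds a third ingredient, importance, in the form of a weight on the UCB. The weight is large where the posterior is compatible with a proxy of the optimal value. Their regret analysis treats the ratio of the largest to the smallest weight as a cost. The evidence for a gain is empirical, and includes an ablation that asks whether retuning $\beta_t$ would do as well.

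We give the asymptotic answer to that question. It depends on the dimension, for the following reason. Observations taken at the maximizer reveal its value, but little about its position. To locate it at the best rate, a policy must spread its queries over a neighborhood of radius about $T^{-1/(2\nu)}$. GP-UCB does this when $\beta_t\approx t^{1/2-1/\nu}$. The same coefficient also forces it to reduce $\sigma_t$ to about $1/\beta_t$ on the whole domain, which takes $\beta_t^{2+d/\nu}$ queries. That fits in the budget exactly when $d\le4\nu/(\nu-2)$. A weight separates the local requirement from the global one.

Our contributions are the following.

- **A limit on tuning.** We prove a lower bound for weighted UCB rules with arbitrary adaptive coefficients, shifts and weights (Theorem 5.1). It covers every tuning of GP-UCB bounded away from zero, and every portfolio of such tunings.
- **A matching algorithm.** A windowed form of credit weighting attains the bound for every cumulative regret exponent and every weight ratio (Theorem 5.2). Until another limit is reached, increasing the weight ratio by a polynomial factor improves the simple regret by the same factor.
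- **A critical dimension.** Weights are unnecessary for $d\le4\nu/(\nu-2)$ and give a polynomial gain over the best tuning above it (Corollary 5.3). In every dimension, a suitably tuned GP-UCB is polynomially faster than the rate $T^{-1/2}$ that its existing analyses yield.

## 2 Related Works

**Weighted Acquisition Functions.** *(1) External priors.* Hvarfner et al. (2022) multiply the acquisition function by a decaying power of a user's prior, and Giroux et al. (2026) analyze a UCB shaped by expert priors. *(2) Posterior credit.* Wei et al. (2025) compute the weight from the posterior, and we take the form of our rule from them. These analyses show that weighting preserves the guarantees of the base method. We know of no earlier separation between a weighted UCB and all tunings of the unweighted one.

**Regret on GP Sample Paths.** *(1) Cumulative regret.* Scarlett (2018) showed that the optimal order in one dimension is $\sqrt T$, up to logarithms. Iwazaki (2025) proved $\tilde O(\sqrt T)$ for GP-UCB under a smoothness condition, by bounding the information gain near the maximizer. We use this localization idea. Takeno and Iwazaki (2026) treat Thompson sampling, and Zheng (2026) obtains bounds in expectation for UCB rules when $\nu>2$. These results give simple regret $\tilde O(T^{-1/2})$. *(2) Final recommendations.* Kim et al. (2026) control the regret of the recommended point by interleaving space-filling queries. Contal et al. (2013) and Li and Scarlett (2022) sample uncertain points among the plausible maximizers. Our credited set is such a set, deliberately widened.

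**Locating an Optimum under Noise.** The first two terms of our exponent are benchmarks of a classical kind, and we prove them only to be self-contained. The rate $T^{-(1-1/\nu)}$ is that of Polyak and Tsybakov (1990) for smooth strongly convex functions. The conflict between low cumulative regret and accurate identification appears in Pearlmutter (2005), Bubeck et al. (2011), Shamir (2013) and Ma et al. (2026). Our contribution is the third term and its attainment. Its closest conceptual precedent is the failure of optimism in finite-armed linear bandits (Lattimore and Szepesvári, 2017), which concerns the constant in logarithmic cumulative regret.

## 3 Preliminaries

### 3.1 Bayesian Optimization

**Problem Setting.** We maximize $f$ on $\mathcal X=[0,1]^d$ from observations $y_t=f(x_t)+\varepsilon_t$, with independent $N(0,\sigma_n^2)$ noise and $\sigma_n>0$. Let $\mathcal F_t$ be generated by the first $t$ observations and the policy's independent random seed. The query $x_{t+1}\in\mathcal X$ and the recommendation $\hat x_t\in\mathcal X$ are $\mathcal F_t$-measurable. With $x^*$ the maximizer and $f^*=f(x^*)$, put
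$$\Delta(x)=f^*-f(x),\qquad R_T=\sum_{t=1}^T\Delta(x_t),\qquad r_T=\Delta(\hat x_T).$$
These are the gap, the cumulative regret and the simple regret. The last is also called inference regret.

**Surrogate Model.** The objective is drawn from a known, centered, stationary GP on $\mathbb R^d$ with unit variance and spectral density
$$\hat k(\xi)\asymp(1+|\xi|^2)^{-\nu-d/2},\qquad \nu>2 .$$
This includes Matérn-$\nu$ kernels with arbitrary fixed length scales. We write $\mu_t,\sigma_t$ for the posterior mean and standard deviation, and set
$$S_t=\max_{\mathcal X}\sigma_t,\qquad q=\frac{\nu}{2\nu+d},\qquad L_t=9\sqrt{d\log(t+2)}.$$
The notation $\tilde O$ hides powers of $\log T$.

### 3.2 Weighted Acquisition Functions

A weighted UCB rule selects
$$x_{t+1}\in\arg\max_{x\in\mathcal X}\; w_t(x)\,[U_t(x)-m_t],\qquad U_t=\mu_t+\beta_t\sigma_t. \tag{1}$$
The shift $m_t$ makes the bracket nonnegative.

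**Definition 3.1.** Fix an integer $t_0\ge4$. A policy is *anchored*, with *contrast* $W\ge1$ and *floor* $b\in(0,1]$, if it obeys (1) for $t_0\le t<T$, with any $\mathcal F_t$-measurable $\beta_t,m_t,w_t$ such that:

- **(A1)** $\min\mu_t-1\le m_t\le\min U_t$;
- **(A2)** $1/W\le w_t\le1$;
- **(A3)** for some $b_t\in[b,\beta_t]$, some maximizer $z_t$ of $\mu_t+b_t\sigma_t$ has $w_t(z_t)\ge1-t^{-1/2}$.

The policy, $W$ and $b$ may depend on the horizon $T$.

For $W=1$ this is GP-UCB with any coefficients $\beta_t\ge b$. Condition (A3) says that the weights do not veto the optimistic point of some ordinary GP-UCB rule. Without it, weights in $[1/2,1]$ could dictate any query whose shifted UCB is within a factor two of the largest.

## 4 Windowed Credit UCB

### 4.1 Computation of Credit

Let $Z_t$ be any $\mathcal F_t$-measurable number in $[\max\mu_t,\ \max(\mu_t+L_t\sigma_t)]$. One choice is the Monte Carlo proxy of Wei et al. (2025), clipped to this interval. Their likelihood score is large when $Z_t-\mu_t(x)$ is at most a few posterior standard deviations plus a stabilizing constant. We use a threshold version, the *credited set*
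$$\mathcal C_t=\{x\in\mathcal X:\ Z_t-\mu_t(x)\le4L_t\sigma_t(x)+h_t\}.$$
The width $h_t$ makes the credit flat near the optimum, so that slightly suboptimal points count as much as the incumbent.

### 4.2 Credit-Weighted Acquisition Function

For $a\in[1/2,1]$ and $\omega\ge0$, define
$$\alpha=\alpha(a,\omega)=\min\{1-\tfrac1\nu,\ a,\ \tfrac12+\omega+qa\},\qquad \gamma=\min\{\alpha-\tfrac12,\ qa\}.$$

> **Algorithm 1: Windowed Credit UCB.** Choose $x_1$ arbitrarily. For $t=1,2,\dots$:
>
> 1. Set $G_t=\max\{4L_t,\ t^\gamma/\log(t+2)\}$, $\;W_t=t^{\alpha-1/2-\gamma}$, $\;\beta_t=W_tG_t$, $\;h_t=t^{\alpha-1}$.
> 2. Set $w_t=1$ on $\mathcal C_t$ and $w_t=1/W_t$ elsewhere.
> 3. Query $x_{t+1}$ by (1), with $m_t=\min\mu_t-1$.
> 4. Recommend $\hat x_t\in\arg\max\mu_t$.

The acquisition function is upper semicontinuous, so its maximum is attained. Every maximizer of $\mu_t+L_t\sigma_t$ lies in $\mathcal C_t$, and $1\le W_t\le t^\omega$. Hence the algorithm is anchored, with floor $1$ and contrast $T^\omega$, at every horizon $T$. For $\omega=0$ it is plain GP-UCB.

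## 5 Theoretical Analysis

Throughout, we assume the model of Section 3.1. If $x^*$ is a vertex of the cube, it is one of finitely many known points and can be recommended exactly. The lower bound therefore concerns the complementary event, which has positive probability. Maximizers on all other faces are covered.

**Theorem 5.1 (Lower bound).** *For every $\delta\in(0,1)$ there are $C,T_0$, depending only on $\delta$, $t_0$ and the model, with the following property. Let $T\ge T_0$. Take any anchored policy with contrast $W$ and floor $b$, and any recommendation. With probability at least $1-\delta$, either $x^*$ is a vertex or*
$$\frac1{r_T}\le C\min\Big\{T^{1-1/\nu},\ \ 1+R_T,\ \ b^{-2}\,W(1+R_T)^{q}\sqrt T\,\log^{3/2}T\Big\}. \tag{2}$$
*The first two bounds hold for every policy. If $\beta_t\le\bar\beta$ for $t_0\le t<T$, where $\bar\beta\ge1$, then $W(1+R_T)^q$ may be replaced by $\bar\beta$.*

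**Remark 1 (Interleaved exploration).** The policy may also spend any of its rounds on a maximizer of $\sigma_t$ or on a fresh uniformly random point. Bound (2) then holds with $(1+R_T)^q$ replaced by $T^q$. This is proved at the end of Appendix A.2.

**Theorem 5.2 (Upper bound).** *For every $a\in[1/2,1]$ and $\omega\ge0$, Algorithm 1 satisfies, almost surely as $T\to\infty$,*
$$R_T=O(T^a\log^{3/2}T),\qquad r_T=O(T^{-\alpha(a,\omega)}\log^3T).$$

**Remark 2 (The exponent is exact).** Take anchored policies with contrast $T^{\omega+o(1)}$ and floor $T^{-o(1)}$, and fix $\eta>0$. By (2), the probability that $x^*$ is not a vertex, $R_T\le T^{a+\eta}$ and $r_T\le T^{-\alpha-2\eta}$ all hold tends to zero. Thus $\alpha(a,\omega)$ is the best simple regret exponent in this class. This is the sense of "best" and "optimal" below.

**Corollary 5.3 (Critical dimension).** *Let $d_c=4\nu/(\nu-2)$, and consider GP-UCB schedules bounded away from zero.*

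1. *If $d\le d_c$, GP-UCB with $\beta_t=\max\{4L_t,\ t^{1/2-1/\nu}/\log(t+2)\}$ attains the exponent $1-1/\nu$. This is optimal among all policies.*
2. *If $d>d_c$, the best exponent of any schedule is $\frac12+\frac{\nu}{2\nu+d}<1-\frac1\nu$. The smallest contrast exponent that restores $1-1/\nu$ is*
$$\omega^*=\frac{d(\nu-2)-4\nu}{2\nu(2\nu+d)}.$$
3. *For every $d$ and every $a\in[\frac12,1-\frac1\nu]$, Algorithm 1 with $\omega=\frac12$ attains the optimal pair $R_T=\tilde O(T^a)$, $r_T=\tilde O(T^{-a})$. GP-UCB can attain this pair if and only if $a\le\frac{2\nu+d}{2\nu+2d}$. It can attain all these pairs if and only if $d\le d_c/2$.*

*Proof.* The boundedness of $f$ gives $R_T=O(T)$, so $a=1$ imposes no constraint. For parts 1 and 2, note that $(1-\frac1\nu)-(\frac12+q)=\omega^*$, which is positive exactly when $d>d_c$. For part 3, we have $\alpha(a,\frac12)=a$, while $\alpha(a,0)=a$ exactly when $a(1-q)\le\frac12$. At $a=1-\frac1\nu$ this condition reads $d(\nu-2)\le2\nu$. ∎

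## 6 Consequences for Standard Acquisition Functions

**CCGBO as published.** Suppose its acquisition function is maximized over $\mathcal X$. Its shift is $\min U_t$. Its normalized credits lie in $[0.1,1]$ and are raised to a power of order $1/t$, so all weights are $1-O(1/t)$. It is therefore anchored for a suitable $t_0$. If $\beta_t$ is bounded below and at most polylogarithmic, Theorem 5.1 limits its exponent to $1/2$. The same limit applies to GP-UCB with such coefficients. This does not rule out gains at small budgets. A gain in rate, however, requires a polynomially growing $\beta_t$, and above $d_c$ the optimal rate also requires a growing contrast.

**Improvement-based rules.** Their relation to UCB is known (Jones, 2001; Wang et al., 2016). Let $\phi,\Phi$ be the standard normal density and distribution function. Expected improvement over a target $\xi_t\ge\max\mu_t$ is convex in $(\mu,\sigma)$, with gradient $(\Phi(z),\phi(z))$ at $z=(\mu-\xi_t)/\sigma\le0$. Its maximizer therefore maximizes $U_t$ for $\beta_t=\phi(z)/\Phi(z)\in[\sqrt{2/\pi},\,1+|z|]$, with $z$ evaluated at the query.

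Probability of improvement with target $\xi_t\ge\max\mu_t+b$ is UCB with $\beta_t=\min_x(\xi_t-\mu_t(x))/\sigma_t(x)\ge b$. Hence neither rule, nor any portfolio of these rules and GP-UCB, is optimal for $d>d_c$.

For expected improvement with $\xi_t=\max\mu_t$, compare the query with a maximizer of $\mu_t$. Lemma A.2(b) gives $\phi(z)\ge ct^{-1/2}$, so $\beta_t=O(\sqrt{\log t})$. Its exponent is thus at most $1/2$ in every dimension.

**Table 1.** Simple regret exponents given by the theorems (larger is better).

| | $d=6$ | $d=10$ | $d=20$ | $d=25$ | $d=100$ |
|---|---|---|---|---|---|
| $\nu=5/2$, best GP-UCB schedule | 0.600 | 0.600 | 0.600 | 0.583 | 0.524 |
| $\nu=5/2$, Algorithm 1 | 0.600 | 0.600 | 0.600 | 0.600 | 0.600 |
| $\nu=9/2$, best GP-UCB schedule | 0.778 | 0.737 | 0.655 | 0.632 | 0.541 |
| $\nu=9/2$, Algorithm 1 | 0.778 | 0.778 | 0.778 | 0.778 | 0.778 |

## 7 Conclusion

We determined the exact trade-off between simple regret, cumulative regret and weight contrast for anchored UCB rules. Tuning the exploration coefficient suffices up to dimension $4\nu/(\nu-2)$. Beyond it, credit weighting achieves a rate that no tuning bounded away from zero can.

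The results are asymptotic in $T$ for fixed $d$, and assume a known prior and exact acquisition maximization. The upper bounds hold almost surely; we do not prove them in expectation. The third bound in (2) does not cover exactly greedy steps, Thompson sampling or entropy search. We report no experiments.

# Supplementary Materials

## A Proofs

### A.1 Sample Paths and Posterior Variances

In this subsection, $c,C>0$ depend only on the model. Given $\mathcal F_t$, the objective is a GP with the usual posterior. For a unit vector $v$, let $\sigma_t(x;v)$ be the posterior standard deviation of $\partial_vf(x)$.

Let $\|g\|$ be the maximum over $\mathcal X$ of $|g|$, $|\nabla g|$ and $\|\nabla^2g\|_{\rm op}$. Since $\nu>2$, the paths of $f$ are $C^2$ and $\mathbb E\|f\|<\infty$ (Adler and Taylor, 2007, Chapters 1–2). Put
$$B=\max\{1,\ \|f\|,\ \sup_t\|\mu_t\|\}.$$
We have $\|\mu_t\|\le\mathbb E[\|f\|\mid\mathcal F_t]$. Doob's inequality therefore gives, uniformly over policies,
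$$\Pr(B>u)\le C/u. \tag{3}$$

The reproducing kernel Hilbert space $H$ is the Sobolev space of order $\nu+d/2$, with an equivalent norm. For fixed $\psi\in C_c^\infty(\mathbb R^d)$, scaling the Fourier transform gives
$$\|\psi((\cdot-z)/\rho)\|_H^2\le C_\psi\,\rho^{-2\nu}\qquad(0<\rho\le1). \tag{4}$$

Quadratic growth of sample paths is a familiar property (de Freitas et al., 2012; Iwazaki, 2025). We prove the form we need, which includes boundary maximizers.

**Lemma A.1.** *Almost surely, $x^*$ is unique and there are $c_f,\rho_f\in(0,1]$ such that for all $x\in\mathcal X\setminus\{x^*\}$:*

- *(G1) $\Delta(x)\ge c_f|x-x^*|^2$;*
- *(G2) $x^*+s\,\frac{x-x^*}{|x-x^*|}\in\mathcal X$ for $0\le s\le2\rho_f$;*
- *(G3) $\nabla f(x)\cdot(x^*-x)\ge c_f|x-x^*|^2$ if $|x-x^*|\le\rho_f$.*

*Proof.* For a fixed path, $\Psi(\theta)=\max_{\mathcal X}\{f(x)+\theta\cdot x\}$ is convex and Lipschitz. By Alexandrov's theorem (Evans and Gariepy, 1992), it has a second-order expansion at almost every $\theta$. At such a $\theta$, any maximizer $x_\theta$ is a subgradient, so it equals $\nabla\Psi(\theta)$. For some $A>0$,
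$$\Psi(\theta+\zeta)\le\Psi(\theta)+x_\theta\cdot\zeta+A|\zeta|^2\qquad\text{for all }\zeta.$$
Here large $\zeta$ are handled by the Lipschitz property. Taking $\zeta=(x-x_\theta)/(2A)$ gives
$$f(x)+\theta\cdot x\le\Psi(\theta)-|x-x_\theta|^2/(4A).$$
By Fubini's theorem, there is a deterministic $\theta$ for which $f(x)+\theta\cdot x$ almost surely has quadratic growth. The function $\theta\cdot x$ agrees on $\mathcal X$ with an element of $H$. By the Cameron–Martin theorem (Bogachev, 1998), adding it gives an equivalent law. This proves uniqueness and (G1).

Property (G2) holds once $2\rho_f$ is at most every positive number among $x_i^*$ and $1-x_i^*$.

For (G3), let $\varphi(s)=\Delta(x^*+sv)$ for a direction $v$ as in (G2). Expanding around $s$ gives $\varphi(2s)-\varphi(0)=2s\varphi'(s)+o(s^2)$, uniformly in $v$. Since $\varphi(2s)\ge4c_fs^2$, we get $s\varphi'(s)\ge c_fs^2$ for small $s$. Decrease $\rho_f$ accordingly. ∎

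Restrictions of elements of $H$ are dense in $C(\mathcal X)$, so the law of $f$ has full support. In particular, $x^*$ is interior with positive probability.

**Lemma A.2.** *For any design, put $Q_t(\psi)=\|\psi\|_H^2+\sigma_n^{-2}\sum_{s\le t}\psi(x_s)^2$.*

- *(a) For $\psi\in H$, we have $\psi(x)^2\le\sigma_t^2(x)Q_t(\psi)$ and $(\partial_v\psi(x))^2\le\sigma_t^2(x;v)Q_t(\psi)$.*
- *(b) Both $\sigma_t(x)$ and $\sigma_t(x;v)$ are at least $c(1+t)^{-1/2}$ on $\mathcal X$.*
- *(c) If a cube of side $1/4$ in $\mathcal X$ contains at most $n$ of the first $t$ queries, then $S_t\ge c(1+n)^{-q}$.*

*Proof.* (a) The posterior variance of a bounded linear functional $\Lambda$ is
$$\min_{\lambda\in\mathbb R^t}\ \Big\|\Lambda-\sum_s\lambda_s\delta_{x_s}\Big\|_{H^*}^2+\sigma_n^2|\lambda|^2.$$
Apply Cauchy–Schwarz to $\Lambda\psi=(\Lambda-\sum_s\lambda_s\delta_{x_s})\psi+\sum_s\lambda_s\psi(x_s)$.

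(b) Apply (a) to $1$ and to $v\cdot x$, multiplied by a fixed smooth cutoff equal to one near $\mathcal X$.

(c) Split the cube into $j^d$ equal subcubes, with $j=\lceil(1+n)^{1/(2\nu+d)}\rceil$. One open subcube contains at most $n/j^d\le j^{2\nu}$ queries. By (4), a bump of height one supported there has $Q_t\le Cj^{2\nu}$. Now use (a). ∎

**Lemma A.3.** *The following hold for any design.*

- *(a) For $s>0$ and any ball of radius $\rho$, the number of $t<T$ with $x_{t+1}$ in the ball and $\sigma_t(x_{t+1})>s$ is at most*
$$Cs^{-2}(1+\rho s^{-1/\nu})^d\log(T+2).$$
- *(b) If $0<\ell\le1$ and $\sigma_t\le\epsilon$ on the segment $[y,y+\ell v]$, then $\sigma_t(y;v)\le C(\epsilon+\ell^\nu)/\ell$.*

*Proof.* Let $p=\lfloor\nu\rfloor$. Since $1<\nu<p+1$, integration in polar coordinates gives
$$\int\min\{|\ell\xi|^{2p+2},\,|\ell\xi|^2\}\,\hat k(\xi)\,d\xi\le C\ell^{2\nu}. \tag{5}$$

(a) We may assume $s\le1$, since otherwise the count is zero. Consider a cube of side $\ell\le1$. Let $P$ be the degree-$p$ Taylor polynomial, at its center, of the part of $f$ with frequencies $|\xi|\le1/\ell$. By (5), $\operatorname{Var}(f(x)-P(x))\le C\ell^{2\nu}$ on the cube.

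Suppose the cube contains $n$ queries with $\sigma_t(x_{t+1})>s$, and let $\mathbf K$ be their kernel matrix. Discarding the other observations only increases posterior variances. The chain rule for determinants thus gives
$$\log\det(I+\mathbf K/\sigma_n^2)\ge n\log(1+s^2/\sigma_n^2)\ge cns^2.$$

On the other hand, $\mathbf K\preceq2\mathbf K_P+2\mathbf K_{f-P}$, where these are the covariance matrices of $P$ and $f-P$. The matrix $\mathbf K_P$ has rank at most $\binom{p+d}{d}$ and trace at most $Cn$. For positive semidefinite $X,Y$ we have $\log\det(I+X+Y)\le\log\det(I+X)+\operatorname{tr}Y$. Hence
$$cns^2\le C\log(T+2)+Cn\ell^{2\nu}.$$
Choose $\ell$ to be a small constant times $s^{1/\nu}$. Then $n\le Cs^{-2}\log(T+2)$. The ball is covered by $C(1+\rho s^{-1/\nu})^d$ such cubes.

(b) Choose $\lambda_0,\dots,\lambda_p$ such that $P'(0)=\sum_j\lambda_jP(j/p)$ for all univariate polynomials of degree at most $p$. Then
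$$\Big|iu-\sum_j\lambda_je^{iju/p}\Big|\le C\min\{|u|^{p+1},|u|\}\qquad(u\in\mathbb R).$$
By (5), the variable $\ell\,\partial_vf(y)-\sum_j\lambda_jf(y+j\ell v/p)$ has prior standard deviation at most $C\ell^\nu$. Its posterior standard deviation is no larger. The triangle inequality finishes the proof. ∎

**Lemma A.4.** *For any policy, the following event $\mathcal E_T$ has probability at least $1-CT^{-2}$: for all $t\le T$, $x\in\mathcal X$ and unit $v$,*
$$|(f-\mu_t)(x)|\le L_T\sigma_t(x),\qquad|\partial_v(f-\mu_t)(x)|\le L_T\sigma_t(x;v).$$

*Proof.* Take a $T^{-3}$-net of the pairs $(x,v)$, with at most $CT^{6d}$ points. At each net point and time, each inequality with $L_T/2$ in place of $L_T$ fails with probability at most $2e^{-L_T^2/8}\le2T^{-10d}$. By a union bound and (3), with probability $1-CT^{-2}$ none of them fails and $B\le T^2$.

The left sides are then $CT^2$-Lipschitz in $(x,v)$. The posterior standard deviations are $C$-Lipschitz, because conditioning reduces the variance of increments. Passing from the net to any point thus costs $O(T^{-1})$. For large $T$ this is absorbed by Lemma A.2(b). Small $T$ are absorbed in $C$. ∎

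### A.2 Proof of the Lower Bound

Given $\mathcal F_T$, each $\partial_if(\hat x_T)$ is Gaussian. So, except with probability $\delta/4$,
$$|\partial_if(\hat x_T)|\ge\frac{\delta}{4d}\,\sigma_T(\hat x_T;e_i)\qquad\text{for all }i. \tag{6}$$
For $T\ge T_0$, there is an event of probability at least $1-\delta$ on which (6) and $\mathcal E_T$ hold and $B,1/c_f,1/\rho_f$ are bounded by a constant depending on $\delta$. This constant does not depend on the policy. We work on this event and assume that $x^*$ is not a vertex. Constants may now depend on $\delta$ and $t_0$.

**Step 1: What the observations reveal about the location.** Put
$$I(\rho)=\sum_{t\le T:\ |x_t-x^*|\le\rho}|x_t-x^*|^2 .$$
We claim that, for every policy and simultaneously for all $\rho\in(0,1]$,
$$1/r_T\le C\,[\rho^{2-2\nu}+I(\rho)]. \tag{7}$$
If $|\hat x_T-x^*|\ge\rho/2$, then (G1) gives $r_T\ge c\rho^2\ge c\rho^{2\nu-2}$, and (7) follows.

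Otherwise, choose $i$ with $0<x_i^*<1$, so that $\partial_if(x^*)=0$. Then $|\partial_if(\hat x_T)|\le B|\hat x_T-x^*|\le C\sqrt{r_T}$. By (6), $\sigma_T^2(\hat x_T;e_i)\le Cr_T$.

Let $\chi:\mathbb R^d\to[0,1]$ be smooth, supported in the unit ball, and equal to one on the ball of radius $1/2$. Define
$$\psi(x)=(x-x^*)_i\,\chi((x-x^*)/\rho).$$
Then $\partial_i\psi(\hat x_T)=1$, and (4) gives $Q_T(\psi)\le C[\rho^{2-2\nu}+I(\rho)]$. Lemma A.2(a) is deterministic, so it applies to this random $\psi$. This proves (7).

Taking $\rho=T^{-1/(2\nu)}$ and using $I(\rho)\le T\rho^2$ gives the first bound in (2). Taking $\rho=1$ and using $I(1)\le R_T/c_f$ gives the second.

**Step 2: The query nearly maximizes an optimistic index.** Fix $t_0\le t<T$. Write $x=x_{t+1}$ and $s=\sigma_t(x)$, and drop the index $t$ on $U,\mu,\sigma,\beta,m,z$. Let $\eta=t^{-1/2}\le1/2$.

By (1) and (A1)–(A3), $U(x)-m\ge(1-\eta)(U(z)-m)$. Also $U(x)-m\le3B+\beta s$. Hence
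$$U(z)-U(x)\le2\eta(3B+\beta s).$$
Put $V=\max(\mu+b\sigma)$. Then $V\le U(z)$, and Lemma A.2(b) gives $\eta\le Cs$. Therefore
$$V-\mu(x)\le C(1+\beta)s. \tag{8}$$

**Step 3: A query near the optimum is uncertain in proportion to its squared distance.** Suppose $|x-x^*|\le\rho_f$. We show that
$$|x-x^*|^2\le Cb^{-2}L_T^2(1+\beta)s. \tag{9}$$
The coefficient $\beta$ need not be a valid confidence width, so the usual optimism argument is unavailable.

Let $\theta=b/L_T\le1$, $g_0=\mu$ and $g_1=(1-\theta)\mu+\theta f$. On $\mathcal E_T$, both satisfy $|g_j-\mu|\le b\sigma$. Thus $g_j\le V$ on $\mathcal X$. By (8), $V-g_j(x)\le E$, where $E=C(1+\beta)s$.

Put $u=x^*-x$. By convexity and (G2), $x\pm\tau u\in\mathcal X$ for $0\le\tau\le1$. Taylor's formula in both directions gives
$$\tau|\nabla g_j(x)\cdot u|\le E+\tfrac12B\tau^2|u|^2 .$$
Since $\theta\nabla f=\nabla g_1-(1-\theta)\nabla g_0$, property (G3) yields
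$$\tau\theta c_f|u|^2\le2E+B\tau^2|u|^2.$$
The choice $\tau=\theta c_f/(2B)$ gives $|u|^2\le8BE/(\theta c_f)^2$, which is (9).

**Step 4: A large coefficient sends the query to the most uncertain regions.** Let $x'$ maximize $\sigma$. By (1) and (A2), $U(x')-m\le W(U(x)-m)$. Since $m\le U(x)$, this gives
$$\beta(S_t-s)-2B\le W(3B+\beta s),\qquad\text{so}\qquad\beta S_t\le2W\beta s+5WB.$$
Hence either $s\ge S_t/(4W)$ or $\beta\le10WB/S_t$. In the first case, $|x-x^*|^2\le d\le4dWs/S_t$. In the second we apply (9). As $W/S_t\ge1$, both cases give
$$|x-x^*|^2\le Cb^{-2}L_T^2Ws/S_t.$$

One of the cubes $[0,\frac14]^d$ and $[\frac34,1]^d$ lies at distance at least $1/4$ from $x^*$. By (G1), it contains at most $16R_T/c_f$ queries. Lemma A.2(c) then gives $S_t\ge c(1+R_T)^{-q}$. We conclude that for $t_0\le t<T$,
$$|x_{t+1}-x^*|\le\rho_f\quad\Longrightarrow\quad|x_{t+1}-x^*|^2\le K\sigma_t(x_{t+1}), \tag{10}$$
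where
$$K=Cb^{-2}L_T^2\,W(1+R_T)^q\ge L_T^2.$$
If $\beta_t\le\bar\beta$, then (9) directly gives (10) with $K=Cb^{-2}L_T^2\bar\beta$.

**Step 5: Counting.** It remains to prove $1/r_T\le CK\sqrt{T\log T}$. If $K>T^{1/2-1/\nu}$, this follows from the first bound in (2). Otherwise let $\rho=K^{-1/(\nu-2)}$. Since $K\ge L_T^2$, we have $\rho\le\rho_f$ for $T\ge T_0$. Moreover,
$$\rho^{2-2\nu}=K\cdot K^{\nu/(\nu-2)}\le K\sqrt T .$$

For a radius $u\in\{\rho,\rho/2,\rho/4,\dots\}$, consider the rounds $t\ge t_0$ with $u/2<|x_{t+1}-x^*|\le u$. By (10), they have $\sigma_t(x_{t+1})>s_u$, where $s_u=u^2/(4K)$. The choice of $\rho$ ensures that
$$u\,s_u^{-1/\nu}=(4Ku^{\nu-2})^{1/\nu}\le2 .$$
By Lemma A.3(a), there are at most $CK^2u^{-4}\log T$ such rounds. They contribute at most $CK^2u^{-2}\log T$ to $I(\rho)$.

Summing over the radii with $u^2\ge K\sqrt{\log T/T}$ gives $CK\sqrt{T\log T}$. The rounds belonging to smaller radii contribute at most $T\cdot K\sqrt{\log T/T}$. The first $t_0$ queries contribute at most $t_0$. Thus $I(\rho)\le CK\sqrt{T\log T}$, and (7) proves Theorem 5.1. ∎

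**Proof of Remark 1.** Since $R_T\le2BT$, we may use the deterministic value $K=Cb^{-2}L_T^2WT^q$. A query that maximizes $\sigma_t$ falls under the first case of Step 4, so it satisfies (10).

The random queries can be taken from a list of $T$ independent uniform points that is independent of $f$. The expected contribution of the whole list to $I(\rho)$ is at most $CT\rho^{d+2}$. Since $K\ge T^q$, we have $\rho\le T^{-1/(2\nu+d)}$, and so $T\rho^{d+2}\le\rho^{2-2\nu}$. Markov's inequality absorbs this contribution, after adjusting $\delta$. ∎

### A.3 Proof of the Upper Bound

By the Borel–Cantelli lemma and (3), almost surely $B<\infty$ and $\mathcal E_t$ holds for all large $t$. Fix such a realization, for which Lemma A.1 also holds. Constants may depend on it, but not on time. All times below are large.

**Step 1: The regret of one query.** Write $x=x_{t+1}$ and $s=\sigma_t(x)$, and drop the index $t$. Let $z$ maximize $\mu+L\sigma$. Since $w(z)=1$, we have $U(x)\ge U(z)$. Subtracting $\mu(x)+Ls\le\mu(z)+L\sigma(z)$ and using $\beta>L$ shows that $\sigma(z)\le s$. Both $f^*$ and $Z_t$ lie within $L\sigma(z)$ of $\mu(z)$. Hence
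$$|Z_t-f^*|\le2L_t\,\sigma_t(x_{t+1}). \tag{11}$$

There are three cases.

- If $x\in\mathcal C_t$, then (11) and the definition of $\mathcal C_t$ give $\Delta(x)\le7Ls+h$.
- If $W_t<2$, then $f^*\le U(z)\le U(x)$ gives $\Delta(x)\le(\beta+L)s\le3Gs$.
- If $x\notin\mathcal C_t$ and $W_t\ge2$, then $U(x)-m\ge W_t(U(z)-m)\ge W_t(\max\mu-m)$. Since $\max\mu-m\ge1$, this gives $\beta s\ge W_t-1\ge W_t/2$. So $Gs\ge1/2$ and $\Delta(x)\le2B\le4BGs$.

In every case,
$$\Delta(x_{t+1})\le C\,[\min\{1,\,G_t\sigma_t(x_{t+1})\}+h_t]. \tag{12}$$

**Step 2: Most queries have small variance.** Consider the block $n\le t<2n$, and put
$$G=\max_{n\le t<2n}G_t,\qquad\epsilon=n^{-1/2}\log n,\qquad s_0=G^{-\nu/(\nu-2)}\le1/G.$$
We have $G\le C\max\{\sqrt{\log n},\,n^\gamma/\log n\}$, with $\gamma\le\frac12-\frac1\nu$ and $\gamma\le qa$. The exponents $2\nu/(\nu-2)$ and $1/q$ both exceed $2$. Therefore
$$s_0^{-2}=o(n/\log^2n),\qquad G^{1/q}=o(n^a/\log^2n). \tag{13}$$

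For each of the $O(\log n)$ levels $s=2^j\epsilon<1$ with $j\ge0$, let $N(s)$ count the rounds of the block with $s<\sigma_t(x_{t+1})\le2s$. By (12) and (G1), their queries lie within distance $C(\min\{1,Gs\}^{1/2}+h_n^{1/2})$ of $x^*$. Also $h_n^{1/2}\le n^{-1/(2\nu)}\le s^{1/\nu}$. Lemma A.3(a) gives
$$N(s)\le C\,[s^{-2}+F(s)]\log n,\qquad F(s)=s^{-1/q}\min\{1,Gs\}^{d/2}.$$

For $s\le s_0$, we have $F(s)=s^{-2}(Gs^{1-2/\nu})^{d/2}\le s^{-2}$. For $s\ge1/G$, we have $F(s)\le G^{1/q}$. On $[s_0,1/G]$, both $F(s)$ and $GsF(s)$ are constant multiples of powers of $s$, so each is largest at an endpoint. Thus, for all $s$,
$$F(s)\le s^{-2}+s_0^{-2}+G^{1/q},\qquad\min\{1,Gs\}F(s)\le G/s+G/s_0+G^{1/q}. \tag{14}$$

By (13) and (14), $\sum_sN(s)\le C\epsilon^{-2}\log n+o(n)=o(n)$. In particular, **some round of the block has $\sigma_t(x_{t+1})\le\epsilon$.**

By (12) and (14), the regret of the block is at most
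$$Cn(G\epsilon+h_n)+C\,[G/\epsilon+G/s_0+G^{1/q}]\log^2n\le Cn^a\log^{3/2}n.$$
Here we used (13), $G\le Cn^{\alpha-1/2}\sqrt{\log n}$ and $\alpha\le a$. Summing over dyadic blocks proves the bound on $R_T$.

**Step 3: The posterior is accurate on the credited window.** Given $T$, let $n=\lfloor T/2\rfloor$. Fix $t\in[n,2n)$ with $\sigma_t(x_{t+1})\le\epsilon$.

If $y\in\mathcal C_t$, then $w_t(y)=1$, so
$$f(y)+(\beta_t-L_t)\sigma_t(y)\le U_t(y)\le U_t(x_{t+1})\le f^*+(\beta_t+L_t)\epsilon.$$
Since $\beta_t\ge4L_t$, this gives
$$\sigma_t(y)\le\frac{4\Delta(y)}{3\beta_t}+2\epsilon\qquad(y\in\mathcal C_t). \tag{15}$$
If $y\notin\mathcal C_t$, then $f(y)+3L_t\sigma_t(y)+h_t<Z_t$. By (11),
$$3L_t\sigma_t(y)+h_t<\Delta(y)+2L_t\epsilon\qquad(y\notin\mathcal C_t). \tag{16}$$

In both cases $\sigma_T(y)\le\sigma_t(y)\le\Delta(y)/(3L_t)+2\epsilon$. Since $\hat x_T$ maximizes $\mu_T$,
$$r_T\le(f-\mu_T)(x^*)-(f-\mu_T)(\hat x_T)\le L_T\Big[\frac{r_T}{3L_t}+4\epsilon\Big]. \tag{17}$$
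For large $T$ we have $L_T\le\frac32L_t$, so $r_T\le8L_T\epsilon$. This proves the theorem when $\alpha=1/2$.

Now let $\alpha>1/2$ and put $h=h_T\le h_t$. Then $L_T\epsilon=o(h)$, and so $r_T=o(h)$. By (16), every $y$ with $\Delta(y)\le h/2$ lies in $\mathcal C_t$. Since $\beta_t\ge t^{\alpha-1/2}/\log(t+2)$, we have $h/\beta_t\le C\epsilon$. Thus (15) gives
$$\sigma_T\le C\epsilon\quad\text{on }\{y\in\mathcal X:\ \Delta(y)\le h/2\}. \tag{18}$$

**Step 4: From accurate values to an accurate location.** Assume $r=r_T>0$. Write $\hat x_T=x^*+uv$, with $u>0$ and $|v|=1$. By (G1), $u^2\le r/c_f$. For a small constant $c_1$, set
$$J=c_1\sqrt{h/r},\qquad\ell=Ju\le c_1\sqrt{h/c_f}.$$
For large $T$ we have $J\ge1$ and $\ell\le\rho_f$. By (G2), $x^*+sv\in\mathcal X$ for $0\le s\le2\ell$.

Let $\kappa=-\partial_vf(x^*)\ge0$. Taylor's formula gives $\kappa u\le r+Bu^2/2\le Cr$. Hence, for $0\le s\le2\ell$,
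$$\Delta(x^*+sv)\le2J\kappa u+2BJ^2u^2\le CJ^2r=Cc_1^2h.$$
The constant $C$ here depends only on $B$ and $c_f$. Choose $c_1$ so that the right side is at most $h/2$.

For every $y\in[x^*,\hat x_T]$, the segment $[y,y+\ell v]$ then lies in the set in (18). Also $\ell^\nu\le Ch^{\nu/2}\le CT^{-1/2}\le C\epsilon$, because $\alpha\le1-1/\nu$. Lemma A.3(b) gives $\sigma_T(y;v)\le C\epsilon/\ell$.

Use the first inequality in (17), and integrate the derivative bound of $\mathcal E_T$ along $[x^*,\hat x_T]$:
$$r\le CL_T\,\epsilon\,u/\ell\le CL_T\,\epsilon\sqrt{r/h}.$$
Therefore $r\le CL_T^2\epsilon^2/h\le CT^{-\alpha}\log^3T$. This proves Theorem 5.2. ∎
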